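# Universally Rank-Consistent Machine Learning for Heterogeneous Treatment Effects in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Experimenters often sort units by a machine learning (ML) score and report the average treatment effect in each quantile group. Imai and Li (2022) define these group effects for an ML algorithm by averaging over its training data, and they test whether the effects increase from the lowest group to the highest. We ask whether an algorithm can make this hypothesis true for every population. With bounded outcomes and continuous covariates, we show that it can. Using $m$ held-out units per arm, any ML algorithm can be corrected so that its group effects are exactly ordered, in finite samples and for every number of groups at once. The ordering is strict unless the conditional average treatment effect is constant. The correction lowers the gain from targeting by at most a constant times $m^{-1/2}$ at every treatment budget, and this rate is optimal. The main tool gives a ranking a negative weight without knowing the covariate distribution. Neither assumption can be dropped. Without a known bound on the outcomes, an algorithm with this guarantee does no better than a lottery. With discrete covariates and three or more groups, it must give everyone the same score.

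**Key Words:** calibration, causal heterogeneity, Qini curve, rank-consistency, sorted group average treatment effect

## 1 Introduction

A common way to summarize causal heterogeneity is to estimate the conditional average treatment effect (CATE) with an ML algorithm and divide the population into $K$ equal groups according to the estimate. The average effects in these groups are the sorted group average treatment effects (GATES; Chernozhukov et al., 2023). They are usually read as running from the least affected group to the most affected one. Imai and Li (2022) point out that this reading may be wrong. They define the GATES of an algorithm $F$ by averaging over training sets of size $n$, and they propose a test of the *rank-consistency* hypothesis
$$
\tau_1(F,n)\le\tau_2(F,n)\le\cdots\le\tau_K(F,n). \tag{1}
$$

This hypothesis is unusual because it concerns an object that the researcher chooses. It is therefore natural to ask whether $F$ can be chosen so that (1) holds whatever the population. A lottery has this property but discovers nothing. Sensible algorithms, on the other hand, can violate (1) at every sample size. Section 4 shows that this happens even to the saturated difference-in-means estimator.

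In this paper, we show that every ML algorithm can be converted into one that satisfies (1) for all $K$ and all populations with bounded outcomes and continuous covariates. The price is of exact order $m^{-1/2}$, where $m$ is the number of held-out units per arm. We require no smoothness of the CATE, and no accuracy or stability of the original algorithm. It follows that a single algorithm can be rank-consistent in finite samples and also converge to the best possible ranking under every population.

We also determine why both conditions are needed. Outcomes without a known bound rule out any improvement over a lottery. Discrete covariates rule out every nonconstant score when $K\ge3$, although not when $K=2$.

The difficulty is that the group cutoffs are quantiles of an unknown distribution. When effects are homogeneous, a rank-consistent algorithm must send each unit to each group with probability exactly $1/K$, without knowing where the groups begin and end. We achieve this by showing that any ranking is, up to a small perturbation, one of $N$ rankings that average to an exact lottery. The other $N-1$ rankings can then cancel it.

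**Related Literature.** Imai and Li (2022) treat (1) as a hypothesis to be tested. Yadlowsky et al. (2021) study inference for summaries of the Qini curve of a given rule, and He and Yan (2026) show that cross-fitted group contrasts can have non-normal limits under homogeneity. Our results concern the estimand and use no limit theorem for its estimator.

The closest statistical method is causal isotonic calibration (van der Laan et al., 2023). In an experiment, and under a bounded variation condition, it attains squared calibration error $O_P(m^{-2/3})$. Like the ROC convex hull of Provost and Fawcett (2001), it pools adjacent scores, and our correction begins in the same way. The resulting guarantee is approximate and does not imply (1).

Bousquet et al. (2022) make the expected error of any classifier monotone in the sample size $m$, at an additive cost of order $\sqrt{\log m/m}$. One of their steps chooses among cyclic relabelings of a classifier, which average to random guessing. Our Theorem 1 is modeled on that idea, but quantile groups cannot be relabeled when their boundaries are unknown.

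From Hartline and Lucier (2010), we borrow the idea of mixing a nearly monotone procedure with a strictly monotone one. Dughmi et al. (2017) obtain exact incentive constraints from samples by other means. In our problem, no data-free procedure is strictly monotone for all populations, and the available slack vanishes as the effects become homogeneous. To our knowledge, no earlier work guarantees (1) over a nonparametric model for an algorithm that learns.

## 2 The Proposed Methodology

We first construct a simple algorithm that is always rank-consistent but learns little. Section 3 uses the same tools to correct an arbitrary algorithm.

### 2.1 Setup

Each unit has covariates $X$ in a Borel set $\mathcal X\subset\mathbb R^d$, potential outcomes $Y(1)$ and $Y(0)$, a binary treatment $T$, and an observed outcome $Y=Y(T)$. The CATE is $\tau(x)=\mathbb E\{Y(1)-Y(0)\mid X=x\}$, and $\bar\tau=\mathbb E\,\tau(X)$. The first assumption below is maintained throughout.

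**Assumption 1 (Randomized Experiment).** The training units are i.i.d. draws from a population $\mathcal P$, and a subset of fixed size, chosen uniformly at random, is treated.

**Assumption 2 (Bounded Outcomes).** $Y(0),Y(1)\in[0,1]$.

**Assumption 3 (Continuous Covariates).** $\Pr(X=x)=0$ for every $x$.

One continuous coordinate suffices for Assumption 3.

An ML algorithm $F$ measurably maps the training data to a scoring rule $s:\mathcal X\to\mathbb R$. Unlike Imai and Li (2022), we allow $F$ to use a random seed. We call a one-to-one scoring rule, which is the case they consider, a *ranking*.

The *rank* $R$ of a new unit is the population quantile of $s(X)$, with any ties broken at random. Given $s$, it is uniform on $[0,1]$. The unit belongs to group $k$ if $(k-1)/K<R\le k/K$, and
$$
\tau_k(F,n)=\mathbb E\{\tau(X)\mid (k-1)/K<R\le k/K\},
$$
where the expectation includes the training data and the seed.

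We measure performance by the *gain curve*, a centered Qini curve:
$$
Q_s(r)=\mathbb E[\{\tau(X)-\bar\tau\}\mathbf 1\{R>r\}\mid s],\qquad Q_F(r)=\mathbb E\,Q_s(r).
$$
This is the benefit of treating the top fraction $1-r$ of the population instead of a random fraction of the same size. It vanishes at $0$ and $1$, and under Assumption 2 it is 2-Lipschitz. Since
$$
\tau_k(F,n)=\bar\tau+K\{Q_F((k-1)/K)-Q_F(k/K)\},
$$
(1) holds for all $K$ if and only if $Q_F$ is concave.

We call $F$ *universally rank-consistent* if $Q_F$ is concave for every population satisfying Assumptions 2 and 3. We call it *strictly* so if, in addition, $Q_F$ is strictly concave whenever $\tau(X)$ is not almost surely constant. In that case all inequalities in (1) are strict, for every $K$.

### 2.2 A Necessary Condition

The following proposition shows how demanding these requirements are. Let $\mathcal P^0_\mu$ be the population in which $X\sim\mu$ and the potential outcomes are independent fair coins, independent of $X$.

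**Proposition 1 (Exact Lottery).** *Fix $K\ge2$ and any covariate distribution $\mu$.*

*(a) If $F$ satisfies (1) for all populations with $X\sim\mu$ and binary outcomes, then under $\mathcal P^0_\mu$ the group of a new unit is independent of its covariates.*

*(b) If $F$ satisfies (1) for all populations with $X\sim\mu$ and bounded outcomes, whatever the bound, then this independence holds under each of them. Hence $\tau_1(F,n)=\cdots=\tau_K(F,n)$.*

Supplementary Appendix S1 contains the proof. Part (a) parallels the fact that unbiased tests are similar on the boundary (Lehmann and Romano, 2005). Part (b) follows the reasoning of Bahadur and Savage (1956) and explains Assumption 2.

### 2.3 Rankings with Negative Weights

Suppose that Assumptions 2 and 3 hold. Hold out $m$ treated and $m$ control units at random, and pair them. From each pair, select one member by a fair coin and draw $W\in\{-1,1\}$ with conditional mean $(2T-1)(2Y-1)$. This gives $m$ i.i.d. copies of $(X,W)$ with $\mathbb E(W\mid X)=\tau(X)$. We call them *probes*.

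Under any given ranking, unused probes have i.i.d. uniform ranks. We cannot observe these ranks, but we can cut the ranking at probes and list the pieces in a new order, from bottom to top. The result is again a ranking: assign the score $j+1/(1+e^{-s(x)})$ on the $j$th listed piece.

To *rotate* an interval of ranks $(u,v]$ at a point $y$ inside it is to list $(y,v]$ before $(u,y]$. We use four operations, each with fresh probes.

- **Lottery.** Rotate $(0,1]$ at one probe. The average gain is zero.
- **Pool.** Given a partition into intervals and a batch of probes, rotate each interval at the first probe of the batch that falls in it. The operation *fails* if some interval receives none.
- **Split.** Cut at the median of three probes. Rotate the lower part at the lowest probe and the upper part at the highest.
- **Scale$_N(a)$**, for $N\ge2$ and $-1/(N-1)\le a\le1$. Join the two ends of the ranking to form a circle, and cut it into $N$ arcs with $N$ probes. Select the arc containing the joint with probability $a+(1-a)/N$, and each other arc with probability $(1-a)/N$. Then draw one more probe $y$.
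  - If $y$ is outside the selected arc, list the rest of the circle upward from the end of that arc, inserting the arc at $y$.
  - If $y$ is inside the selected arc, list the whole circle upward from $y$.

Write $\rho(r)=\min(r,1-r)$ and $\Lambda_c(r)=\min\{r/c,(1-r)/(1-c)\}$.

**Lemma 1 (Pooling and Splitting).** *Consider a ranking with gain $Q$. Given success, the average gain after Pool is the linear interpolant of $Q$ at the endpoints of the intervals. The average gain after Split is $\widetilde Q=\mathbb E\{Q(c)\Lambda_c\}$ with $c\sim\mathrm{Beta}(2,2)$, and it satisfies $\widetilde Q''=-6Q$.*

**Theorem 1 (Signed Weights).** *For each $N\ge2$, there is a linear operator $\mathcal S_N$, not depending on the population, with the following properties.*

*(a) Applied to a ranking with gain $Q$, Scale$_N(a)$ has average gain $a\,\mathcal S_NQ$.*

*(b) If $Q$ is concave or strictly concave, then so is $\mathcal S_NQ$.*

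*(c) If $Q$ is concave and $Q\le h+\sigma\rho$ for constants $h,\sigma\ge0$, then $\|\mathcal S_NQ-Q\|_\infty\le2h+12\sigma/N$.*

Both results are proved in Supplementary Appendix S2. In (b) and (c), $Q$ may be any Lipschitz function vanishing at $0$ and $1$. Simply reversing a ranking would not give a negative weight, because it turns $Q(r)$ into $-Q(1-r)$.

### 2.4 A Universally Rank-Consistent Algorithm

Negative weights allow us to multiply a gain by an unbiased estimate of itself, and so obtain a square. Start from any fixed ranking and apply Split. Let $f(x)$ indicate the upper part. With two more probes, compute
$$
a=\tfrac12\{f(X)-f(X')\}(W-W')\in[-1,1]. \tag{2}
$$
Apply Split again, and then Scale$_2(a)$.

**Theorem 2 (Existence).** *This algorithm, which uses eleven probes, is strictly universally rank-consistent.*

See Supplementary Appendix S3 for the proof.

## 3 Generalization to Generic Machine Learning Algorithms

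The algorithm of Theorem 2 captures only a small part of the possible gain. We now obtain the same guarantee while keeping nearly all the gain of any given algorithm.

### 3.1 The Correction and Its Cost

Let $Q_s^+$ denote the least concave majorant of $Q_s$.

**Theorem 3 (Correction of a Generic ML Algorithm).** *There is a universal constant $C$ with the following property. Let $F$ be any algorithm that outputs a ranking $s$, and let $m\ge11$. There is an algorithm $F^*$ that runs $F$ once, uses $m$ further units from each arm, and outputs a ranking, such that:*

*(a) $F^*$ is strictly universally rank-consistent;*

*(b) under Assumptions 2 and 3, for every $r\in[0,1]$,*
$$
Q_{F^*}(r)\ \ge\ \mathbb E\,Q_s^+(r)-\frac{C}{\sqrt m}\ \ge\ Q_F(r)-\frac{C}{\sqrt m}.
$$

Supplementary Appendix S4 gives the construction and the proof. The construction has three stages.

1. Pool $s$ into blocks whose estimated effects increase by a clear margin, and randomize the block boundaries. The resulting gain is nearly concave.
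2. With a small probability, use instead a smoothed two-block ranking cut at the estimated peak of the gain. This removes most of the remaining convexity.
3. Use Scale to multiply the result by a weight with mean $g^2$. Here $g$ has the sign of one selected contrast and is close to one when that contrast is large. A second two-block ranking, with mean weight $g$, supplies concavity proportional to $g^2$. This removes the remaining convexity however weak the heterogeneity is.

For $F^*$, both hypotheses of Imai and Li (2022) take a simple form. Rank-consistency is always true. Homogeneity of the GATES, for any $K\ge2$, holds if and only if the CATE is constant. Moreover, projecting any estimate of the GATES of $F^*$ onto the cone of nondecreasing vectors cannot increase its Euclidean error.

The rate in Theorem 3 cannot be improved, even with two groups and a known covariate distribution.

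**Theorem 4 (Optimality).** *Fix a ranking $s$ and a covariate distribution $\mu$ without atoms. Suppose that an algorithm $G$ with $n$ training units satisfies (1) with $K=2$ for all populations with $X\sim\mu$ and binary outcomes. Then, for one of these populations,*
$$
Q_G(1/2)\le Q_s(1/2)-\frac1{48\sqrt n}.
$$

To compare this with Theorem 3, let $F$ always return $s$, so that its correction is an algorithm with $n=2m$ units.

**Corollary 1 (Universal Consistency).** *There is an algorithm that is strictly universally rank-consistent whenever each arm has at least eleven units, and that has the following property. Under Assumptions 2 and 3, as both arms grow, its GATES converge for every $K$ to those obtained by sorting on the true CATE.*

These two results are proved in Supplementary Appendix S5.

### 3.2 Discrete Covariates

One might expect a finite covariate space to be the easier case. In fact, it makes the guarantee unattainable.

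**Theorem 5 (Impossibility with Discrete Covariates).** *Let $\mathcal X$ be finite, let $K\ge3$, and let $\mathcal M$ be an open set of strictly positive distributions on $\mathcal X$. Suppose that $F$ satisfies (1) for every population with binary outcomes and covariate distribution in $\mathcal M$. Let $\mathcal A\subset\mathcal X$ satisfy $\mu(\mathcal A)=1/K$ for some $\mu\in\mathcal M$. Then, on every training set with binary outcomes, $F$ has probability zero of scoring all of $\mathcal A$ strictly below its complement. In particular:*

*(a) if $\mathcal M$ contains every strictly positive distribution, the output of $F$ is almost surely constant;*

*(b) if $K$ divides $|\mathcal X|$ and $\mathcal M$ is any neighborhood of the uniform distribution, the output of $F$ is almost surely not one-to-one.*

The proof appears in Supplementary Appendix S6.

The restriction $K\ge3$ is necessary. Take a binary feature $f$, compute $a$ by (2), and output $f$ with probability $(1+a)/2$ and $-f$ otherwise. With $K=2$, the contrast $\tau_2-\tau_1$ of $f$ is a positive multiple of $\mathbb E\,a=\mathrm{Cov}\{f(X),\tau(X)\}$, and that of $-f$ is its negative. The average contrast is therefore a positive multiple of a square.

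Appending an independent uniform number to the covariates restores Assumption 3, and Theorem 3 then applies. Theorem 5 shows that using this number only to break ties is not enough. The score must be allowed to interleave units with different covariate values in other ways.

## 4 An Analytical Example

Let $K=5$, and let a binary covariate mark a minority making up one fifth of the population. Outcomes are binary with mean $1/2$, except that treated members of the minority have mean $1/2+\delta$, with $0<\delta<1/2$. Suppose that an algorithm assigns one score to each stratum, and let $q$ be the probability that the minority gets the strictly lower score.

Whenever the two scores differ, the second quintile consists only of majority units. The first quintile consists of minority units when the order is wrong, and of majority units when it is right. A tie affects both quintiles equally. Therefore,
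$$
\tau_1(F,n)-\tau_2(F,n)=q\delta .
$$

For the stratified difference in means with equal arms and $\delta=h/\sqrt n$, the estimated contrast between the strata has asymptotic variance $6.25/n$. Hence $\sqrt n(\tau_1-\tau_2)\to h\,\Phi(-0.4h)$, which is about $0.42$ at $h=2$. A correctly specified model thus violates (1) by an amount of the same order as the standard errors.

Isotonic calibration on held-out data turns some wrong orderings into ties, but it leaves $q>0$. If an irrelevant continuous covariate is used to break the ties, the violation is unchanged, and Theorem 3 removes it.

## 5 Concluding Remarks

With bounded outcomes and continuous covariates, rank-consistency can be built into any ML algorithm at an optimal cost of order $m^{-1/2}$. If either condition is dropped, no algorithm can guarantee it for three or more groups and still improve on a lottery.

Like hypothesis (1) itself, the guarantee is an average over training sets, and here also over seeds. A particular fitted rule may still misorder its groups. We have not optimized the constants or studied the correction numerically. We also do not claim that it meets the stability conditions used for cross-fitted confidence intervals. A version with small constants and a stable output would be a useful next step.

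# Supplementary Appendix

## S1 Proof of Proposition 1

Let $w_k(x;\mathcal P)$ be the probability that a new unit with covariates $x$ falls in group $k$. Then
$$
\tau_{k+1}-\tau_k=K\int\tau(x)\{w_{k+1}(x;\mathcal P)-w_k(x;\mathcal P)\}\,d\mu(x). \tag{S1}
$$
Populations with the same $\mu$ have the same map from scores to ranks. For two such populations,
$$
|w_k(x;\mathcal P)-w_k(x;\mathcal P')|\le n\,\mathrm{TV}(\mathcal P,\mathcal P').
$$

Let $\mathcal P$ be the population in question, and put $\phi=w_k(\cdot\,;\mathcal P)-w_{k+1}(\cdot\,;\mathcal P)$. For small $t>0$, perturb $\mathcal P$ as follows.

- For (a), set $\Pr\{Y(1)=1\mid X\}=1/2+t\phi(X)$. The CATE becomes $t\phi$. Divide (S1) by $t$.
- For (b), add $\phi(X)/t^2$ to $Y(1)$ with probability $t$, independently of everything else. The CATE becomes $\tau+\phi/t$. Multiply (S1) by $t$.

In both cases the perturbed population is within total variation $t$ of $\mathcal P$ and satisfies (1). Letting $t\downarrow0$ gives $-\int\phi^2d\mu\ge0$. Thus $w_k=w_{k+1}$ almost everywhere for each $k$. ∎

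## S2 Proofs of Lemma 1 and Theorem 1

Write $D=-Q'$, so that $D(r)$ is the centered effect at rank $r$. Each operation applies a random measure-preserving map to the ranks. Once the partition or weight is given, this map depends only on coins and on the ranks of fresh probes, so it is independent of the input ranking. On average, the operation therefore acts on $D$ through a Markov kernel. Such actions are linear, commute with expectations, and can be composed.

**Lemma 1.** Rotating an interval at a uniform point gives each of its units a uniform new position in that interval. On average, this replaces $D$ by its mean over the interval. The rotation points of Pool are uniform given success, and those of Split are uniform given the median $c$. Since $c$ has density $6c(1-c)$,
$$
\widetilde Q(r)=\int_0^1 6Q(c)\min\{r(1-c),\,c(1-r)\}\,dc .
$$
Differentiating twice gives $\widetilde Q''=-6Q$. ∎

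**Theorem 1(a).** Let $\mathcal S_N$ be the average action on gains when the arc containing the joint is selected.

Suppose instead that the arc is selected uniformly. The joint law of the arc and $y$ is then invariant under rotations of the circle. The new rank of a unit depends only on its position relative to the arc and $y$. Its law therefore does not depend on the old rank, and the average gain is zero.

The selection probabilities of Scale$_N(a)$ are $a$ times those of the first rule plus $1-a$ times those of the second. This proves (a).

**Theorem 1(b).** Condition on the $N$ cutting probes. Let $v$ be their smallest rank, and let $J$ be the arc containing the joint, of length $\lambda$. Its complement is $[v,v+1-\lambda]$.

In the new ranking, $J$ occupies $[w,w+\lambda]$ modulo one, and the complement fills the remaining ranks in its original order. The position $w$ is uniform on $[0,1]$. Indeed, it ranges uniformly over $(0,1-\lambda)$ when $y\notin J$, and over $(1-\lambda,1)$ when $y\in J$.

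Fix a new rank $r$, and put $z=w-r$ modulo one. If $z>1-\lambda$, the unit at $r$ is a uniform member of $J$. Otherwise its old rank is $v+\psi(r,z)$, where $\psi(r,z)$ is the Lebesgue measure of
$$
[-r,0]\setminus\big([z,z+\lambda]+\mathbb Z\big).
$$
The average centered effect at the new rank $r$ is thus
$$
\int_J D+\int_0^{1-\lambda}D\{v+\psi(r,z)\}\,dz .
$$
Since $\psi$ is nondecreasing in $r$, this expression is nondecreasing whenever $D$ is.

For $r<r'$, we also have $\psi(r',z)-\psi(r,z)\ge r'-r-\lambda$, and $\lambda<r'-r$ has positive probability. Strict monotonicity is therefore preserved after averaging over the probes.

**Theorem 1(c).** A unit outside $J$ moves by at most $\lambda$. Hence the sets of units above $r$ before and after the operation differ on a set $E$ of measure at most $3\lambda$.

Because $D$ is nondecreasing and $Q(u)=-\int_0^uD$,
$$
\int_E D_-\le\int_0^{|E|}D_-=\max_{u\le|E|}Q(u)\le h+\sigma|E|.
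$$
The same bound holds for $D_+$ by symmetry. The gain therefore changes by at most $2h+6\sigma\lambda$. Finally, $\mathbb E\lambda=2/(N+1)$. ∎

## S3 Proof of Theorem 2

Let $Q_0$ be the gain of the starting ranking, and let $c$ be the rank of the first median. Given $c$, the weight $a$ is independent of all rotations and has mean $\mathrm{Cov}\{f(X),W\}=Q_0(c)$. By Lemma 1 and Theorem 1(a), the average gain is $\mathcal S_2\widetilde Q$, where
$$
-\widetilde Q''(r)=6\,\mathbb E\{Q_0(c)^2\Lambda_c(r)\}.
$$
The right side is nonnegative, and it is positive on $(0,1)$ unless $Q_0\equiv0$.

A Borel injection has a measurable inverse, so $X$ is almost surely a function of its starting rank. Thus $Q_0\equiv0$ if and only if $\tau(X)$ is almost surely constant. Theorem 1(b) completes the proof. ∎

## S4 Proof of Theorem 3

Condition on $s$, and write $Q_0=Q_s$, $Q^+=Q_s^+$ and $\Delta=\max Q_0$. Then $0\le Q^+\le\Delta\le1$. Divide the probes into ten batches of size $b=\lfloor m/10\rfloor$, and set $\varepsilon=b^{-1/2}$.

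The letter $C$ denotes universal constants that may change from line to line. Inequalities for second derivatives are in the sense of distributions on $(0,1)$.

We may assume that $b$ exceeds a universal constant. For smaller $b$, the algorithm of Theorem 2 suffices, since its gain is nonnegative.

It is enough to construct a procedure whose average gain is concave and at least $Q^+-C\varepsilon$. Replacing it with probability $\varepsilon$ by the algorithm of Theorem 2 then gives strictness, at a further cost of at most $\varepsilon$. Averaging over $s$ yields the theorem.

### Two lemmas

For one batch, sort the probes by their ranks $V$ under $s$. Put $c_0=0$, $c_b=1$, and $c_i=V_{(i)}$ for $0<i<b$. Define
$$
\widehat Q(i/b)=\frac1b\sum_{l>i}(W_{(l)}-\overline W),
$$
and interpolate linearly. For $I=(c_i,c_j]$, let $\hat t_I$ and $t_I$ be the sample and population means of $W$ on $I$.

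**Lemma S1.** *There is a random variable $Z\ge1$, each of whose moments is bounded by a universal constant, such that:*

*(i) $\|\widehat Q-Q_0\|_\infty\le Z\varepsilon$ and $\max_i|c_i-i/b|\le Z\varepsilon$;*

*(ii) if $I=(c_i,c_j]$ and $p=(j-i)/b\ge\varepsilon/2$, then $\big||I|-p\big|\le Z\varepsilon p^{1/4}$ and $|\hat t_I-t_I|\le Z\varepsilon p^{-3/4}$.*

*Proof.* Let $\mathbb G$ be the empirical measure of the batch minus its population law. Define
$$
Z_0=\max_{\omega\in\{1,W\}}\ \sup_I\frac{|\mathbb G(\omega\mathbf 1_I)|}{\varepsilon\,(|I|\vee\varepsilon)^{1/4}},
$$
where $I$ ranges over all intervals of ranks.

For a dyadic number $h\in[\varepsilon,1]$, every interval with $|I|\vee\varepsilon\in(h/2,h]$ lies in one of $1/h$ windows of length $2h$. Let $M$ be the number of probes in one window. Symmetrization, followed by the Doob and Khintchine inequalities for the ordered Rademacher partial sums, gives
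$$
\mathbb E\sup_{I\subset\text{window}}|\mathbb G(\omega\mathbf 1_I)|^q\le C_q\,b^{-q}\,\mathbb EM^{q/2}\le C_q'\,(h/b)^{q/2},
$$
where we used $bh\ge1$. Hence $\mathbb EZ_0^q\le C_q''\sum_hh^{q/4-1}$, which is bounded for each $q>4$.

For the intervals in (ii), $\big||I|-p\big|\le Z_0\varepsilon$, so $|I|\vee\varepsilon\le2(1+Z_0)p$. Also $p(\hat t_I-t_I)=\mathbb G\{(W-t_I)\mathbf 1_I\}$. Thus (ii) holds with $Z=C(1+Z_0)^{5/4}$. Part (i) follows by applying the definition of $Z_0$ to the intervals $(c_i,1]$, since $\widehat Q$ and $Q_0$ are 2-Lipschitz. ∎

**Lemma S2.** *Let $f$ be concave and piecewise linear on $[0,1]$. There is a set of its interior vertices, called knots, such that the interpolant $f_1$ at the knots and endpoints satisfies $f-f_1\le59\varepsilon$. Moreover, at each knot, the drop in slope of $f_1$ times the length of the shorter adjacent block is at least $\varepsilon$.*

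*Proof.* For a block $B$ between consecutive knots or endpoints, let $e(B)$ be the largest height of $f$ above its chord on $B$. Put $\kappa=11\varepsilon$, and choose the knots to minimize $\sum_B\{\kappa^2+e(B)^2\}$.

Consider a block with error $e>0$. Mark a point where the height above the chord is $e$, and the six points where it is $e/4$, $e/2$ or $3e/4$. Each of the eight resulting intervals has error at most $e/4$.

Replace each marked point that is not a vertex by the two ends of the linear piece containing it. This gives at most 14 new knots. At most eight of the new blocks have nonzero error, and each of these lies within one of the eight intervals. Optimality gives $e^2\le14\kappa^2+8(e/4)^2$, so $e\le\sqrt{28}\,\kappa\le59\varepsilon$.

Now consider a knot with slope drop $\delta$ and adjacent lengths $p$ and $p'$. Let $e$ be the larger of the two adjacent errors. Deleting the knot creates a block with error at most $e+\delta\min(p,p')$. Optimality gives $\{e+\delta\min(p,p')\}^2\ge\kappa^2+e^2$. Therefore
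$$
\delta\min(p,p')\ge(\sqrt{29}-\sqrt{28})\kappa\ge\varepsilon. \qquad ∎
$$

### Stage 1: a nearly concave gain

Condition on batch 1, with its $\widehat Q$ and $Z$. Apply Lemma S2 to the least concave majorant of $\widehat Q$. Its vertices lie on the grid and on the graph of $\widehat Q$. Cutting $s$ at the corresponding probes gives blocks $B_j$, with sample fractions $p_j$, sample means $\hat t_j$ and population means $t_j$.

At knot $i$, put
$$
\hat\delta_i=\hat t_{i+1}-\hat t_i,\qquad \delta_i=t_{i+1}-t_i,\qquad u_i=\min(p_i,p_{i+1}).
$$
Lemma S2 gives $\hat\delta_iu_i\ge\varepsilon$. Since $\hat\delta_i\le2$, every $p_j$ is at least $\varepsilon/2$, and Lemma S1 applies. Thus
$$
\hat\delta_i\ge\varepsilon/u_i,\qquad|\delta_i-\hat\delta_i|\le2Z\varepsilon u_i^{-3/4}. \tag{S2}
$$
Set $\ell_i=\lfloor b\varepsilon/(16\hat\delta_i)\rfloor$. For large $b$,
$$
\sqrt b/64\le b\varepsilon/(32\hat\delta_i)\le\ell_i\le bu_i/16 .
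$$

Construct a ranking $s_1$ in three steps.

1. Pool the blocks with batch 2.
2. Locate batch 3 in the resulting ranking. This step fails unless every $B_j$ receives at least $bp_j/2$ probes. For each knot, independently draw $\xi_i$ uniformly from $\{\ell_i+1,\dots,2\ell_i\}$. Cut at the $\xi_i$th probe below the knot and at the $\xi_i$th probe above it.
3. Pool the intervals defined by these new cuts with batch 4.

If any step fails, let $s_1$ be a lottery. Let $Q_1$ be the average gain of $s_1$ given batch 1.

The intervals in step 3 alternate between *cores*, which lie inside a block, and *bridges*, which straddle a knot. When step 2 succeeds, the core of $B_j$ has at least $bp_j/4$ probes of batch 3 in its interior.

We claim that, for a universal constant $C_0$,
$$
Q^+-CZ^4\varepsilon\le Q_1\le Q^+,\qquad Q_1''\le C_0Z^{16}\varepsilon\rho. \tag{S3}
$$

*Curvature.* Given the ranks of the cuts and success of all steps, the average effect is $t_j$ on the core of $B_j$. On bridge $i$, it is a constant between $t_i$ and $t_{i+1}$. So the downward jump at either end of bridge $i$ is at most $(\delta_i)_-$.

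For a given probe of batch 3 at rank $r$ to be such an end, two things must happen. First, $\xi_i$ must select it, which has conditional probability at most $1/\ell_i$. Second, at least $bu_i/4$ other probes must lie on each side of $r$, which has probability at most $4\rho(r)/u_i$ by Markov's inequality. On the event of success, each end therefore has density at most
$$
\frac b{\ell_i}\cdot\frac{4\rho(r)}{u_i}\le\frac{128\,\hat\delta_i\,\rho(r)}{\varepsilon u_i}.
$$
It follows that
$$
Q_1''\le256\,\rho\sum_i\frac{(\delta_i)_-\,\hat\delta_i}{\varepsilon u_i}.
$$
If $\delta_i<0$, then (S2) bounds both $(\delta_i)_-$ and $\hat\delta_i$ by $2Z\varepsilon u_i^{-3/4}$. It also gives $1/u_i\le(2Z)^4$. The $i$th summand is then at most
$$
(2Z)^2\varepsilon u_i^{-5/2}\le(2Z)^{16}\varepsilon u_i .
$$
Since $\sum_iu_i\le1$, the curvature bound in (S3) follows.

*Failure probability.* Suppose first that $Z\varepsilon^{1/4}\le1/8$. Lemma S1 gives $|B_j|\ge3p_j/4$. There are at most $2/\varepsilon$ blocks, so Chernoff's bound shows that steps 1 and 2 fail with probability at most $C\varepsilon^{-1}e^{-\sqrt b/C}$.

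When they succeed, every core and bridge contains at least $\sqrt b/64$ probes of batch 3. Cover $[0,1]$ by $O(1/\varepsilon)$ half-overlapping windows of length $\varepsilon/500$. By Chernoff's bound, no window contains that many probes, except with probability $C\varepsilon^{-1}e^{-\sqrt b/C}$. All cores and bridges then have length at least $\varepsilon/1000$, so the same form of bound applies to step 3.

The total failure probability is thus at most $C\varepsilon$. If instead $Z\varepsilon^{1/4}>1/8$, then $1\le(8Z)^4\varepsilon$. In both cases the failure probability is at most $CZ^4\varepsilon$.

*Gain.* Linear interpolation preserves the property of lying below the concave function $Q^+\ge0$. Hence $Q_1\le Q^+$.

After a successful step 1, the average gain interpolates $Q_0$ at the true ranks of the knots. By Lemma S1(i), its vertices differ from those of $f_1$ by at most $Z\varepsilon$ horizontally and $3Z\varepsilon$ vertically. It is therefore within $5Z\varepsilon$ of $f_1$, and so is at least $Q^+-CZ\varepsilon$.

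At a fixed $r$, the second pooling matters only if $r$ lies in one of the two bridges that meet its block. Bridge $i$ changes the gain by at most $|\delta_i|$ times its length. The expectation of that length, restricted to success, is at most $4\ell_i/b\le\varepsilon/(4\hat\delta_i)$. By (S2), $|\delta_i|\le(1+2Z)\hat\delta_i$. The expected change is thus at most $CZ\varepsilon$. Together with the failure bound, this proves (S3).

### Stage 2: reducing the convexity

The *two-block ranking at $c$* is obtained by pooling $s$ on $(0,c]$ and $(c,1]$, and then applying Split twice. Given that the pooling succeeds, its average gain is $Q_0(c)\Gamma_c$, where
$$
0\le\Gamma_c\le\Lambda_c,\qquad 3\rho\le-\Gamma_c''\le18\rho. \tag{S4}
$$
The first pair of inequalities holds because Split averages linear interpolants. For the second pair, note that $\rho\le\Lambda_c\le1$. By Lemma 1, one Split turns $\Lambda_c$ into a function between $3\rho/4-\rho^3\ge\rho/2$ and $3r(1-r)\le3\rho$. Then $-\Gamma_c''$ is six times this function.

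Still using batch 1, let $\widehat\Delta=\max\widehat Q\ge0$, and choose $0<i<b$ to maximize $\widehat Q(i/b)$. Let $s_2$ be the two-block ranking at $c=c_i$, pooled with batch 5. If the pooling fails, let $s_2$ be a lottery.

Given batch 1, the average gain of $s_2$ is $Q_2=\pi Q_0(c)\Gamma_c$, where the success probability $\pi$ satisfies $1-\pi\le2e^{-b\rho(c)}$. Since $|Q_0(c)|\le2\rho(c)$, we have $(1-\pi)|Q_0(c)|\le4/b$. Lemma S1 then gives $\pi Q_0(c)\ge\widehat\Delta-CZ\varepsilon$. By (S4),
$$
-CZ\varepsilon\le Q_2\le Q^+,\qquad Q_2''\le(CZ\varepsilon-\widehat\Delta)\rho. \tag{S5}
$$

Choose a universal constant $A_0\ge\max(1,C_0\,\mathbb EZ^{16})$, and define
$$
\eta=\frac{A_0\varepsilon}{\widehat\Delta+2A_0\varepsilon}\le\frac12,\qquad\bar\eta=\mathbb E\eta,\qquad Q_\circ=\mathbb E\{(1-2\eta)Q_1+\eta Q_2\},
$$
where the expectations are over batch 1.

Let $\eta_0$ be defined like $\eta$, with $\Delta$ in place of $\widehat\Delta$. Since $|\widehat\Delta-\Delta|\le Z\varepsilon$, we have $\eta_0/(2Z)\le\eta\le2Z\eta_0$. Hence $\mathbb E(\eta Z)\le C\bar\eta$ and $\bar\eta\Delta\le C\varepsilon$. Also, $\eta\widehat\Delta=A_0\varepsilon(1-2\eta)$. Combining (S3) and (S5), we obtain a universal constant $C_1$ such that
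$$
Q^+-C\varepsilon\le Q_\circ\le(1-\bar\eta)Q^+,\qquad Q_\circ''\le C_1\bar\eta\,\varepsilon\rho. \tag{S6}
$$

### Stage 3: exact concavity

From now on, $\widehat Q$, $c_i$ and $Z$ refer to batch 6, on which we condition. Put $A_1=\max(64,6C_1)$ and
$$
\sigma=\max_{0<i<b}\frac{\widehat Q(i/b)-A_1\varepsilon}{\rho(i/b)}.
$$
By Lemma S1(i) and the concavity of $\rho$,
$$
Q^+\le(A_1+Z)\varepsilon+\sigma_+\rho. \tag{S7}
$$
If $\sigma\le\varepsilon$, output a lottery.

Otherwise, take a maximizing $i$, and set $c=c_i$ and $p=\rho(i/b)$. Let $\hat\gamma$ and $\gamma$ be the sample and population differences between the mean of $W$ above $c$ and its mean below $c$. Then $\widehat Q(i/b)=p(1-p)\hat\gamma$, and $\theta:=Q_0(c)=c(1-c)\gamma$. In particular,
$$
2\ge\hat\gamma\ge A_1\varepsilon/p+\sigma. \tag{S8}
$$
Define
$$
N=\lceil\sigma/\varepsilon\rceil,\qquad\nu=\lceil bp/2\rceil,\qquad j=\lceil\nu(1/2+\hat\gamma/16)\rceil+1.
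$$
We have $2\le N\le2\sigma/\varepsilon$. By (S8),
$$
\nu\hat\gamma^2\ge2A_1\sigma/\varepsilon\ge64N,\qquad\nu\hat\gamma\ge32.
$$
The second inequality gives $j\le\nu(1/2+\hat\gamma/8)$.

Let $\beta(q)=\Pr\{\mathrm{Bin}(\nu,q)\ge j\}$ and $\alpha=\beta(1/2)$. Chebyshev's inequality gives
$$
\alpha\le\frac1N,\qquad 1-\beta(q)\le\frac1N\quad\text{for }q\ge\frac12+\frac{3\hat\gamma}{16}. \tag{S9}
$$

*The weights.* If batch 8 has fewer than $\nu$ probes on either side of $c$, set $H=0$. Otherwise, pair its first $\nu$ probes above $c$ with its first $\nu$ probes below $c$. In each pair, use a fair coin to record either $W$ of the upper probe or $-W$ of the lower one. The number $S$ of positive records has law $\mathrm{Bin}(\nu,1/2+\gamma/4)$. Set
$$
H=\frac{\mathbf 1\{S\ge j\}-\alpha}{1-\alpha}.
$$
Compute an independent copy $H'$ from batch 9. By (S9), both $H$ and $HH'$ lie in $[-1/(N-1),1]$.

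Let $\pi_8$ be the probability that batch 8 has enough probes on both sides, and put $G=(\beta-\alpha)/(1-\alpha)$. Then
$$
g:=\mathbb EH=\pi_8\,G(1/2+\gamma/4).
$$
The function $G$ is increasing, vanishes at $1/2$, and is at most one. Its derivative is proportional to $q^{j-1}(1-q)^{\nu-j}$. Thus $G$ is convex on $[0,(j-1)/(\nu-1)]$, which contains $[0,1/2+\hat\gamma/16]$. Comparing chord slopes on the latter interval, and using $G\le1$ beyond it, gives
$$
|G(q)|\le16\,|q-1/2|/\hat\gamma\qquad\text{for all }q\in[0,1].
$$
Markov's inequality gives $\pi_8\le2\rho(c)/p$. Since $|\theta|\ge|\gamma|\rho(c)/2$ and $p\hat\gamma\ge A_1\varepsilon$, we obtain $|g|\le16|\theta|/(A_1\varepsilon)$. As $g$ and $\theta$ have the same sign,
$$
g\theta\ge A_1\varepsilon g^2/16. \tag{S10}
$$
This holds however unrepresentative batch 6 may be.

*The output.* Let $s_3$ be the two-block ranking at $c$, pooled with batch 7. If this pooling fails, output a lottery. Otherwise, choose a ranking and a weight as follows, and output the result of applying Scale$_N$ with that weight.

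| Probability | Ranking | Weight |
|---|---|---|
| $1-2\eta$ | $s_1$ | $HH'$ |
| $\eta$ | $s_2$ | $HH'$ |
| $\eta$ | $s_3$ | $H$ |

Batch 10 supplies the probes for all uses of Lottery, Split and Scale. It is large enough because $N\le4\sqrt b$.

*Concavity.* Let $\pi_7$ be the probability that the pooling with batch 7 succeeds. By independence of the batches and Theorem 1(a), the average gain given batch 6 is $\pi_7\,\mathcal S_N\overline Q$, where
$$
\overline Q=g^2Q_\circ+\bar\eta\,g\theta\,\Gamma_c .
$$
By (S4), (S6) and (S10),
$$
\overline Q''\le\bar\eta\,g^2\varepsilon\,(C_1-3A_1/16)\,\rho\le0.
$$
Theorem 1(b) now shows that the average gain is concave for every value of batch 6. In particular, it is nonnegative.

*Loss.* If $\sigma<(8Z)^4\varepsilon$, then (S7) gives $Q^+\le CZ^4\varepsilon$. Nonnegativity of the gain then bounds the loss by $CZ^4\varepsilon$. This includes the case $\sigma\le\varepsilon$.

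Suppose that $\sigma\ge(8Z)^4\varepsilon$. By (S8), $p\ge\varepsilon/2$ and
$$
2\ge\hat\gamma\ge(\varepsilon/p)^{3/4}\sigma^{1/4}\ge8Z\varepsilon p^{-3/4}.
$$
Lemma S1(ii) then gives $\gamma\ge3\hat\gamma/4$ and $\rho(c)\ge3p/4$. By Chernoff's bound, $\pi_7$ and $\pi_8$ are at least $1-C\varepsilon$. By (S9), $0\le g\le1$ and $1-g\le2/N+C\varepsilon$.

Since $\sigma\le N\varepsilon$, (S7) yields $(1-g^2)Q^+\le CZ\varepsilon$. Also $0\le\theta\Gamma_c\le Q^+$. With (S6), these facts give
$$
Q^+-CZ\varepsilon\le\overline Q\le Q^+ .
$$
Theorem 1(c) and (S7) then give $\|\mathcal S_N\overline Q-\overline Q\|_\infty\le CZ\varepsilon$.

In both cases, the average gain given batch 6 is concave and at least $Q^+-CZ^4\varepsilon$. Averaging over batch 6 completes the proof. ∎

## S5 Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Let $\phi=1$ on the upper half of the ranking $s$, and $\phi=-1$ on the lower half. Put $\delta=1/(12\sqrt n)$. Under $\mathcal P_\pm$, let $Y(0)=0$ and $\Pr\{Y(1)=1\mid X\}=1/2\pm\delta\phi(X)$.

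The Kullback–Leibler divergence per unit is at most $16\delta^2$. By Pinsker's inequality, the two laws of the training data are within total variation $\sqrt{8n\delta^2}\le1/4$.

Given the rule returned by $G$, let $U$ be the conditional mean of $\phi(X)\mathbf 1\{R>1/2\}$. Then $U\in[-1/2,1/2]$, and $Q_G(1/2)=\pm\delta\,\mathbb E_\pm U$ under $\mathcal P_\pm$.

Rank-consistency under $\mathcal P_-$ gives $\mathbb E_-U\le0$, and so $\mathbb E_+U\le1/4$. Under $\mathcal P_+$, therefore, $Q_G(1/2)\le\delta/4$, whereas $Q_s(1/2)=\delta/2$. ∎

**Corollary 1.** Stone (1977) gives regression estimators $\hat\tau_l$, based on $l$ i.i.d. copies of $(X,W)$, such that $\mathbb E|\hat\tau_l(X)-\mathbb E(W\mid X)|\to0$ for every law on $\mathbb R^d\times\{-1,1\}$. Fix a Borel injection $\iota:\mathcal X\to(0,1)$. Then $s=(\lfloor l\hat\tau_l\rfloor+\iota)/l$ is a ranking within $1/l$ of $\hat\tau_l$.

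Let $Q_\tau$ be the gain from sorting on $\tau$. Let $I_s$ and $I_\tau$ indicate a rank above $r$ under the two rules. Each maximizes the total of its own score among selections of mass $1-r$. Hence
$$
0\le Q_\tau(r)-\mathbb E\,Q_s(r)\le\mathbb E\{(\tau-s)(I_\tau-I_s)\}\le\mathbb E|\tau(X)-s(X)|\to0 .
$$
Fit $s$ on half of the probes and apply Theorem 3 with the other half. With fewer than 22 probes, use Theorem 2. No algorithm has gain above $Q_\tau$, so the gain converges uniformly to $Q_\tau$, and the GATES converge as claimed. ∎

## S6 Proof of Theorem 5

Put $u=1/K$. We first show that, for $\mathcal B\ne\mathcal A$, the vector $\mathbf 1_{\mathcal B}-u$ is not a multiple of $\mathbf 1_{\mathcal A}-u$. Both vectors have entries in $\{1-u,-u\}$, and the latter takes both values. A multiplier other than one would have to exchange these values. This would force $u^2=(1-u)^2$, that is, $K=2$.

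The hyperplane $\{\mu:\mu(\mathcal A)=u\}$ is therefore not contained in any of the finitely many sets $\{\mu:\mu(\mathcal B)=u\}$ with $\mathcal B\ne\mathcal A$. Since $\mathcal M$ is open, there is $\mu_0\in\mathcal M$ under which $\mathcal A$ is the only set of mass $u$.

A scoring rule induces an ordering $o$ of $\mathcal X$, possibly with ties. Call a set *initial* for $o$ if it lies strictly below its complement. Under $\mathcal P^0_\mu$, the probability $p_o(\mu)$ that $F$ produces $o$ is a polynomial in $\mu$. Let $\phi_o(\mu)=\Pr(X\in\mathcal A,\,R\le u\mid o)$. Proposition 1(a) gives
$$
\sum_op_o(\mu)\,\phi_o(\mu)=u\,\mu(\mathcal A)\qquad\text{for all }\mu\in\mathcal M. \tag{S11}
$$

If $\mathcal A$ is initial for $o$, then $\phi_o(\mu)=\min\{\mu(\mathcal A),u\}$.

Otherwise, no initial set of $o$ has mass $u$ under $\mu_0$. For $\mu$ near $\mu_0$, the cutoff then lies strictly inside a fixed class $\mathcal C$ of tied values. Writing $\mathcal L$ for the set below $\mathcal C$, we have
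$$
\phi_o(\mu)=\mu(\mathcal A\cap\mathcal L)+\{u-\mu(\mathcal L)\}\frac{\mu(\mathcal A\cap\mathcal C)}{\mu(\mathcal C)},
$$
which is smooth near $\mu_0$.

Let $p_{\mathcal A}(\mu)$ be the probability that $\mathcal A$ is initial. By (S11), the product $p_{\mathcal A}(\mu)\min\{\mu(\mathcal A),u\}$ is smooth near $\mu_0$. Its first factor is a polynomial, and its second is not differentiable at $\mu_0$. Hence $p_{\mathcal A}(\mu_0)=0$. Every training set with binary outcomes and the prescribed arm sizes has positive probability under $\mathcal P^0_{\mu_0}$, which proves the main assertion.

For (a), every nonempty proper subset has mass $u$ under some strictly positive $\mu$, and a nonconstant score has such a subset as an initial set. For (b), a one-to-one score has an initial set with $|\mathcal X|/K$ elements, which has mass $u$ under the uniform distribution. ∎
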